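\documentclass[10pt]{article}
\usepackage{geometry}
\usepackage{tabularx}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bigO}{\mathcal{O}}

\begin{document}

\title{A short proof of the one-snapshot formula\\ for the preferential attachment function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The attachment function of a growing network describes how the degree of a node affects its chance of gaining an edge. Pham, Sheridan and Shimodaira showed that one snapshot carries enough information to recover it. In their model, the attachment value of degree $k$ is asymptotically proportional to the expected number of nodes of degree above $k$ divided by the expected number of degree exactly $k$. We give a short, self-contained proof of this theorem that follows only the numbers of nodes above each degree. At every time-step, the error in each of these numbers is a weighted average of two earlier errors plus a vanishing remainder, and so the largest error grows sublinearly. The proof needs no auxiliary lemma, no monotonicity of the attachment function, and no rates in the hypotheses. Under the original hypotheses, it also gives the original error rate.
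\end{abstract}

\section{Introduction}
\label{sec:intro}
In a network that grows by preferential attachment (PA), a node of degree $k$ attracts each new edge with probability proportional to a number $A_k$. An affine attachment function $A_k$ produces power-law degrees~\cite{barabasi}, while other choices produce quite different distributions~\cite{krapivsky,rudas}. One would therefore like to measure $A_k$ from data, even when the history of the network has been lost.

Pham, Sheridan and Shimodaira~\cite{pham} built a method for this purpose, PAFit-oneshot, on their Theorem~1, which we call the \emph{one-snapshot formula}. It extends to a model with cycles a formula that Gao et al.~\cite{gao} had used for trees. The proof in~\cite{pham} has two stages. The first finds the limiting degree distribution, with an error bound established by an induction with tuned constants. The second sums that distribution in order to count the nodes of degree above $k$. Can these nodes be counted directly? They can, and they are easier to count than the nodes of degree exactly $k$, because a node that has passed degree $k$ never comes back.

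This note makes two contributions. The main one, in Section~\ref{sec:formula}, is a one-stage proof of the formula under weaker hypotheses than those of~\cite{pham}. Its only tools are bounded convergence and the triangle inequality. The second, in Section~\ref{sec:rate}, is to show that the shortcut loses nothing: the inequality that proves the formula also gives the error rate and the limiting degree distribution found in~\cite{pham}. Section~\ref{sec:related} compares the proof with earlier arguments and credits its ingredients.

\section{Model and Proposed Proof}
\label{sec:main}
We recall the model in Section~\ref{sec:model}, prove the formula in Section~\ref{sec:formula}, and read off its rate in Section~\ref{sec:rate}. The symbols are collected in Table~\ref{tab:notation}.

\begin{table}[!h]
\caption{Symbols used in this note.\label{tab:notation}}
\centering
\begin{tabularx}{\textwidth}{l X}
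\hline
\textbf{Notation} & \textbf{Meaning}\\ \hline
$G_t$ & Network at time-step $t$\\
$n_k(t)$ & Number of nodes of $G_t$ whose degree is $k$\\
$p(t)$, $p$ & Probability of adding a node to $G_t$, and its limit\\
$H(t)$, $\eta$ & Total weight $\sum_k A_kn_k(t)$, and the limit of $H(t)/t$\\
$\lambda$, $a_k$ & The constant $\eta/(1-p)$, and the rescaled value $A_k/\lambda$\\
$x_k(t)$, $q_k$ & Expected tail count $\E\sum_{j>k}n_j(t)$, and its limiting slope\\ \hline
\end{tabularx}
\end{table}

\subsection{The Simple Growth model}
\label{sec:model}
The Simple Growth (SG) model of~\cite{pham} is a sequence of directed networks, specified by numbers $p(t)\in(0,1)$ and $A_k>0$. Degree always means in-degree. The network $G_1$ consists of two isolated nodes. Given the history up to time $t\ge1$, with probability $p(t)$ we obtain $G_{t+1}$ by adding an isolated node to $G_t$. Otherwise we add one edge between existing nodes, and each node of degree $k$ is its destination with probability $A_k/H(t)$, where $H(t)=\sum_kA_kn_k(t)$. The source of the edge does not affect any degree. Note that $G_t$ has at most $t+1\le 2t$ nodes.

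\subsection{The one-snapshot formula}
\label{sec:formula}

\begin{theorem}
\label{thm:main}
Suppose that $p(t)\to p\in(0,1)$ and that $H(t)/t$ converges in probability to a constant $\eta>0$. Let $\lambda=\eta/(1-p)$. Then, for every fixed $k\ge0$, as $t\to\infty$,
\begin{equation}
A_k=\lambda\,\frac{\E\sum_{j>k}n_j(t)}{\E n_k(t)}+o(1).
\label{eq:formula}
\end{equation}
\end{theorem}

Theorem~1 of~\cite{pham} reaches the same conclusion by assuming that $A_k$ is non-decreasing and that, with $\delta_t=t^{-1/2}\log t$,
\begin{equation}
p(t)=p+\bigO(\delta_t),\qquad
\Prob\bigl(\lvert H(t)/t-\eta\rvert\ge\delta_t\bigr)=\bigO(\delta_t).
\label{eq:original}
\end{equation}
These conditions imply ours. Our convention $A_k>0$ is also automatic in that setting: the attachment rule is defined only if $H(1)=2A_0>0$, and monotonicity then gives $A_k\ge A_0>0$.

\begin{proof}
Put $a_j=A_j/\lambda$ for $j\ge0$ and $x_j(t)=\E\sum_{i>j}n_i(t)$ for $j\ge-1$, so that $\E n_j(t)=x_{j-1}(t)-x_j(t)$. For $j\ge0$, the number of nodes of degree above $j$ goes up by one when a node of degree $j$ receives an edge, and otherwise does not change. Given $G_t$, the increase has probability $(1-p(t))A_jn_j(t)/H(t)$. Hence
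\begin{equation}
\begin{aligned}
x_{-1}(t+1)&=x_{-1}(t)+p+r_{-1}(t),\\
x_j(t+1)&=x_j(t)+\frac{a_j}{t}\bigl(x_{j-1}(t)-x_j(t)\bigr)+r_j(t)\qquad(j\ge0),
\end{aligned}
\label{eq:tail}
\end{equation}
where $r_{-1}(t)=p(t)-p$ and, for $j\ge0$, $r_j(t)$ is the expectation of
\begin{equation}
R_j(t)=(1-p(t))\frac{A_jn_j(t)}{H(t)}-\frac{a_jn_j(t)}{t}
=\frac{A_jn_j(t)}{H(t)}\left(p-p(t)+\frac{\eta-H(t)/t}{\lambda}\right).
\label{eq:remainder}
\end{equation}
Since $0\le A_jn_j(t)/H(t)\le1$, the first expression shows that $\lvert R_j(t)\rvert\le1+2a_j$, and the second shows that $R_j(t)\to0$ in probability. By bounded convergence, every $r_j(t)$ tends to zero.

Now let $q_{-1}=p$ and $q_j=q_{j-1}a_j/(1+a_j)$, so that
\begin{equation}
q_j=a_j(q_{j-1}-q_j)>0\qquad(j\ge0).
\label{eq:balance}
\end{equation}
This says that the linear functions $q_jt$ solve Eq.~(\ref{eq:tail}) with the remainders removed. The errors $e_j(t)=x_j(t)-q_jt$ therefore satisfy $e_{-1}(t+1)=e_{-1}(t)+r_{-1}(t)$ and
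\begin{equation}
e_j(t+1)=\Bigl(1-\frac{a_j}{t}\Bigr)e_j(t)+\frac{a_j}{t}\,e_{j-1}(t)+r_j(t)\qquad(j\ge0).
\label{eq:average}
\end{equation}
For $j\le k$ and $t\ge\max(a_0,\ldots,a_k)$, the two weights are non-negative and add up to one. For such $t$, the largest error $D(t)=\max_{-1\le j\le k}\lvert e_j(t)\rvert$ thus obeys
\begin{equation}
D(t+1)\le D(t)+\max_{-1\le j\le k}\lvert r_j(t)\rvert.
\label{eq:key}
\end{equation}
The last term tends to zero, so summing over time gives $D(t)=o(t)$. By Eq.~(\ref{eq:balance}),
\begin{equation}
\frac{\E\sum_{j>k}n_j(t)}{\E n_k(t)}
=\frac{q_k+\bigO(D(t)/t)}{q_{k-1}-q_k+\bigO(D(t)/t)}
\longrightarrow a_k=\frac{A_k}{\lambda},
\label{eq:ratio}
\end{equation}
where the denominator is positive for large $t$ because $q_{k-1}>q_k$.
\end{proof}

\subsection{The rate of convergence}
\label{sec:rate}
The argument in~\cite{pham} yields an explicit order for the error. So does Eq.~(\ref{eq:key}).

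\begin{corollary}
\label{cor:rate}
If Eq.~(\ref{eq:original}) holds, then the $o(1)$ term in Eq.~(\ref{eq:formula}) is $\bigO(\delta_t)$. Moreover, for fixed $k$,
\[
\frac{\E n_k(t)}{pt}=\mu_k+\bigO(\delta_t),\qquad\text{where }\mu_k=\frac{q_{k-1}-q_k}{p}.
\]
\end{corollary}

\begin{proof}
Use the second expression in Eq.~(\ref{eq:remainder}) when $\lvert H(t)/t-\eta\rvert<\delta_t$, and the first otherwise:
\begin{equation}
\E\lvert R_j(t)\rvert\le\lvert p(t)-p\rvert+\frac{\delta_t}{\lambda}
+(1+2a_j)\,\Prob\bigl(\lvert H(t)/t-\eta\rvert\ge\delta_t\bigr)=\bigO(\delta_t).
\label{eq:rate}
\end{equation}
Since $\sum_{s\le t}\delta_s\le2t\delta_t$, summing Eq.~(\ref{eq:key}) gives $D(t)/t=\bigO(\delta_t)$. The first claim follows from Eq.~(\ref{eq:ratio}), and the second from $\lvert\E n_k(t)-pt\mu_k\rvert\le2D(t)$.
\end{proof}

The second claim is the estimate in Lemma~1 of~\cite{pham}, which is here a by-product of the proof. The remaining assertions of that lemma are checked in Appendix~\ref{app:distribution}. Appendix~\ref{app:baseline} shows that Eq.~(\ref{eq:key}) also gives almost sure convergence of the observed ratio. Neither appendix is needed for the results above.

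\subsection{Related work}
\label{sec:related}
The proof in~\cite{pham} follows the counts $\E n_j(t)$. In its error recursion the two weights are $1-a_j/t$ and $a_{j-1}/t$. Their sum is at most one only when $A_{j-1}\le A_j$, which is where monotonicity enters. The errors are then kept below a multiple of $\sqrt t\log t$ by an induction with two tuned constants and an auxiliary inequality. After that, the limits are shown to sum to one, an identity for their tails is derived, and the estimates are transferred to the tail counts. We keep two ideas from that proof: replacing $H(t)$ by $\eta t$, and bounding the deviations from a linear solution for all $j\le k$ together. The other steps disappear. For tail counts the weights add up to one whatever $A_k$ is, and Eq.~(\ref{eq:balance}), which defines the slopes, is already the identity we want.

The shortest alternative we know is to adapt the textbook method. It rests on a lemma: if $u(t+1)=(1-b_t/t)u(t)+c_t$ with $b_t\to b>0$ and $c_t\to c$, then $u(t)/t\to c/(1+b)$; see Chung and Lu~\cite[Chapter~3]{chunglu}. Hou et al.~\cite{hou} obtain such limits for general attachment rates by solving the recursion explicitly and applying the Stolz--Ces\`aro theorem. That route would also avoid monotonicity. In addition to a treatment of $H(t)$ like ours, however, it needs a proof of the lemma, an induction on the degree, and the passage to tails, and a rate would need a quantitative version of the lemma. Equation~(\ref{eq:key}) replaces all of these. For trees, the limiting distribution was derived from rate equations in~\cite{krapivsky}. The rigorous results of~\cite{rudas,gao} use limit theorems for branching processes, which are heavier tools but do not require convergence of the total weight as a hypothesis.

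The use of tail counts is not new. Gao et al.~\cite{gao} motivate their estimator by observing that the number of nodes of degree above $k$ records how often a node of degree $k$ has been chosen. Sethuraman and Venkataramani~\cite{sethuraman} use the one-step increments of these counts for superlinear trees. The closest precedent we know is due to Wang and Resnick~\cite{wang}, who compare expected tail counts with their limits in a linear PA model with deterministic total weight. As we recall it, their comparison uses an error recursion of the same form as Eq.~(\ref{eq:average}), and we claim no priority for that device. Our contribution is to show that it proves the whole one-snapshot formula, for a general attachment function and a random total weight.

\section{An Illustrative Example}
\label{sec:example}
Take $A_k=k+1$ and let $p(t)\to1/2$. Every step adds one unit of weight, so $H(t)=t+1$, $\eta=1$ and $\lambda=2$. Equation~(\ref{eq:balance}) gives
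\[
q_k=\frac{1}{(k+2)(k+3)},\qquad q_{k-1}-q_k=\frac{2}{(k+1)(k+2)(k+3)}.
\]
The ratio of these two numbers is $(k+1)/2=A_k/\lambda$. Theorem~\ref{thm:main} applies however slowly the node rate converges. For instance, it covers $p(t)=1/2+1/(4\log(t+2))$, for which Eq.~(\ref{eq:original}) fails.

\section{Conclusion}
\label{sec:conclusion}
Up to a vanishing remainder, one step of the SG model averages neighbouring expected tail counts, and averaging cannot enlarge the largest error. This observation proves the one-snapshot formula with its rate, and it removes the monotonicity assumption.

Two questions raised in~\cite{pham} are not addressed here. First, convergence of $H(t)/t$ remains a hypothesis, as it is in the original theorem. Second, the degree $k$ is fixed. The bias correction of PAFit-oneshot concerns degrees so large that they may be absent from the snapshot, and its analysis would require control of relative errors as $k$ grows with $t$.

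\appendix
\section{Additional details on the degree distribution and binning}
\label{app:distribution}
Equation~(\ref{eq:balance}) gives $a_k\mu_k=q_k/p>0$. Taking differences, with $A_{-1}\mu_{-1}$ read as zero, we obtain
\[
\mu_k=\lambda^{-1}(A_{k-1}\mu_{k-1}-A_k\mu_k)+\mathbf{1}_{k=0},
\]
which is the recursion that defines $\mu_k$ in~\cite{pham}. Next, $\sum_{j\ge0}x_j(t)$ is the expected number of edges of $G_t$, and so is at most $t$. Since $x_j(t)/t\to q_j$, we have $\sum_{j=0}^Kq_j\le1$ for every $K$, whence $q_K\to0$. Thus $\sum_{k=0}^K\mu_k=1-q_K/p\to1$, and the $\mu_k$ form a probability distribution.

Suppose now that $A_k=\theta$ for all $k$ in a finite non-empty set $B$. Adding Eq.~(\ref{eq:balance}) over $B$ gives
\[
\lambda\,\frac{\sum_{k\in B}\E\sum_{j>k}n_j(t)}{\sum_{k\in B}\E n_k(t)}
\longrightarrow\lambda\,\frac{\sum_{k\in B}q_k}{\sum_{k\in B}(q_{k-1}-q_k)}=\theta.
\]
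This is the binned formula in Theorem~2 of~\cite{pham}, once the inner sum printed there is read as $\sum_{j>k}n_j(t)$.

\section{Almost sure convergence of the baseline estimator}
\label{app:baseline}
The baseline estimator of~\cite{pham} is the ratio in Eq.~(\ref{eq:formula}) without the expectations.

\begin{corollary}
If Eq.~(\ref{eq:original}) holds, then $\sum_{j>k}n_j(t)/n_k(t)\to A_k/\lambda$ almost surely for every $k\ge0$.
\end{corollary}

\begin{proof}
For $j\ge-1$, take the Doob decomposition $\sum_{i>j}n_i(t)=Y_j(t)+W_j(t)$, where $Y_j$ is predictable and $W_j$ is a martingale with $W_j(1)=0$. The increments of $W_j$ lie in $[-1,1]$. Azuma's inequality gives $\Prob(\lvert W_j(t)\rvert\ge\varepsilon t)\le2\exp(-\varepsilon^2t/2)$, so $W_j(t)=o(t)$ almost surely by the Borel--Cantelli lemma.

On each sample path, the $Y_j$ satisfy Eq.~(\ref{eq:tail}) with the same $r_{-1}(t)$ and with $r_j(t)$, $j\ge0$, replaced by
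\[
\tilde r_j(t)=R_j(t)+\frac{a_j}{t}\bigl(W_{j-1}(t)-W_j(t)\bigr).
\]
By Eq.~(\ref{eq:rate}), the series $\sum_t\lvert R_j(t)\rvert/t$ has finite expectation and so converges almost surely. Kronecker's lemma then gives $\sum_{s\le t}\lvert R_j(s)\rvert=o(t)$, and hence $\sum_{s\le t}\lvert\tilde r_j(s)\rvert=o(t)$, almost surely. Equation~(\ref{eq:key}) was derived from Eqs.~(\ref{eq:tail}) and~(\ref{eq:balance}) alone, so it applies to the errors $Y_j(t)-q_jt$ and shows that they are $o(t)$. Therefore $\sum_{i>j}n_i(t)/t\to q_j$ almost surely for $j=k-1$ and $j=k$, and Eq.~(\ref{eq:balance}) finishes the proof.
\end{proof}

\end{document}
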